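# RELAXED SMOOTHING SPLINES FOR ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

For equally spaced data, Oehlert showed that a weight in the roughness penalty lets a smoothing spline of order $m\ge4$ make full use of $2m$ derivatives. We determine how much of this gain survives when the design in $[0,1]$ is arbitrary. Error is measured at the design points, and the weight may depend on the design, but not on the responses or the regression function. For integers $1\le r\le m$, the best mean squared error that can be guaranteed for all designs over a Sobolev ball of order $m+r$ has exact order $n^{-2\beta/(2\beta+1)}$, where $\beta=m+r(m/(m+1))^r$. For cubic splines and four derivatives the rate is $n^{-52/61}$.

## 1. Introduction and summary

Suppose that $y_i=\mu(x_i)+\varepsilon_i$, $i=1,\dots,n$, with uncorrelated errors of mean zero and fixed variance $\sigma^2>0$. The design $X=(x_1,\dots,x_n)$ is any list of points in $[0,1]$, and $P$ is its empirical measure. Since parts of the interval may contain no data, we use the criterion

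$$\operatorname{MSE}(\hat\mu)=E\int(\hat\mu-\mu)^2\,dP .$$

A *weight* is a nonnegative integrable function $w$ on $[0,1]$. The weighted smoothing spline of order $m$ is obtained by minimizing

$$\frac1n\sum_{i=1}^n(y_i-g(x_i))^2+\int_0^1w\,(g^{(m)})^2 \tag{1}$$

over the Sobolev space $H^m$. The smoothing parameter is absorbed in $w$. Even if the minimum is not attained, the fitted values are well defined. They minimize $n^{-1}\sum(y_i-v(x_i))^2+Q_w(v)$ over functions $v$ on the design, where the quadratic form $Q_w(v)$ is the infimum of the penalty over all interpolants of $v$.

A constant weight gives the rate $n^{-2m/(2m+1)}$ for $\mu\in H^m$, whatever the design. See van de Geer (1990) for bounds of this type, and Remark 2 below. For regular designs, additional derivatives improve the rate, but boundary bias limits the improvement [Rice and Rosenblatt (1983), Utreras (1988)]. Oehlert (1992) removed this limit by taking $w=\lambda t^m(1-t)^m$. For equally spaced data, $m\ge4$ and $\mu\in H^{2m}$, his estimator has integrated mean squared error of order $n^{-4m/(4m+1)}$, the optimal rate of Stone (1982). His Remarks 2–4 leave open the treatment of other weights, nonuniform designs and small $m$.

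Later work on variable weights includes Abramovich and Grinshtein (1999), Pintore, Speckman and Holmes (2006) and Wang, Du and Shen (2013). The last paper obtains the rate $n^{-4m/(4m+1)}$ at interior points when the weight and the design density are smooth and strictly positive. Related improved rates for kernel methods are given by Tuo, Wang and Wu (2020) and Karvonen, Santin and Wenzel (2025). These rates are stated for designs that fill the domain evenly.

An endpoint is only one of the places where the design can thin out, and a weight can be relaxed at all such places. Can a weight fitted to the design always recover the additional derivatives? We show that it can always recover a definite fraction of them, and in general no more. Put

$$R_r(X,w)=\sup\{\operatorname{MSE}(\hat\mu):\ \|\mu\|_{H^{m+r}}\le1\},$$

where $\hat\mu$ is the spline of order $m$ with weight $w$.

**THEOREM.** *Let $1\le r\le m$ be integers, and let*

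$$\beta=m+r\Big(\frac m{m+1}\Big)^r .$$

*There are positive constants $c$ and $C$, depending only on $m$, $r$ and $\sigma$, such that for all large $n$,*

$$c\,n^{-2\beta/(2\beta+1)}\ \le\ \sup_{X\in[0,1]^n}\ \inf_w\ R_r(X,w)\ \le\ C\,n^{-2\beta/(2\beta+1)} .$$

*When $r=m$, the lower bound holds even if $\mu$ is also required to be a polynomial of degree at most $2m$. Hence Sobolev balls of order greater than $2m$ give the same rate as the ball of order $2m$.*

Of the $m$ extra derivatives used by Oehlert, exactly the fraction $(1+1/m)^{-m}$ can therefore be used on every design. This fraction is $1/2$ for linear splines and $4/9$ for cubic splines, and it decreases to $1/e$. For constant weights the corresponding fraction is zero (Example 3). We know of no earlier bound for (1) that improves on $n^{-2m/(2m+1)}$ for all designs. Nor do we know of an earlier design on which every weight is shown to miss the rate $n^{-4m/(4m+1)}$.

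The exponent has an informal explanation. For the fitted curve $g$, the function $wg^{(m)}$ is a polynomial of degree less than $m$ between design points. If this is to remain nearly true across a sparsely sampled gap for many $\mu$ at once, $w$ must be nearly constant there. So $w$ has to be brought down before a long gap, $w'$ has to be brought down before shorter gaps, and so on. Each of $r$ such steps replaces a length $\delta$ by $\delta^{1+1/m}$.

Section 2 proves the theorem. Section 3 gives examples, including one in which the designs come from a single bounded density.

## 2. Proof of theorem

We first construct a weight for an arbitrary design, and then construct designs that are difficult for every weight. Three technical lemmas are proved at the end of the section. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\chi_k$ be the eigenvalues of $Q_w$ on $L^2(P)$, with orthonormal eigenvectors $e_k$, and let $b$ be the bias. Then

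$$\operatorname{MSE}(\hat\mu)=\int b^2\,dP+\frac{\sigma^2}n\sum_k(1+\chi_k)^{-2}. \tag{2}$$

If $w$ is bounded away from zero, (1) has a minimizer $\mu+b$ for noiseless data. It satisfies

$$\int b\phi\,dP+\int w\,(\mu^{(m)}+b^{(m)})\,\phi^{(m)}=0 \tag{3}$$

for every $\phi\in H^m$ with finite penalty.

### The upper bound

All measures in the construction have finite support. Write $|\nu|$ for the mass of $\nu$. The *span* of $\nu$ is the smallest closed interval containing its support, and the *length* of $\nu$ is the length of its span. When we cut a measure into consecutive parts, atoms may be split, so neighboring spans may share an endpoint. Put

$$\|g\|_{\nu,w}^2=\int g^2\,d\nu+\int w\,(g^{(m)})^2 .$$

We say that $w$ *covers* a measure $\nu$ with span $J$ if $w\ge|\nu|\,|J|^{2m-1}$ almost everywhere on $J$.

**PROPOSITION 1.** *Let $w$ be bounded and bounded away from zero. Suppose that $P=\nu_0+\nu_1+\dots+\nu_D$, where $|\nu_0|\le1/n$ and $w$ covers $\nu_1,\dots,\nu_D$. Suppose also that $\mu\in H^m$ and $|\int w\mu^{(m)}g^{(m)}|\le a\|g\|_{P,w}$ for all $g\in H^m$. Then*

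$$\operatorname{MSE}(\hat\mu)\le a^2+C(D+1)/n .$$

PROOF. Taking $\phi=b$ in (3) gives $\|b\|_{P,w}\le a$. For the variance, note that $\sum(1+\chi_k)^{-1}=\int\Lambda\,dP$, where at design points

$$\Lambda(x)=\sum_k\frac{e_k(x)^2}{1+\chi_k}=\sup\{g(x)^2:\|g\|_{P,w}\le1\}\le n .$$

In particular, $\int\Lambda\,d\nu_0\le1$.

Let $\nu\le P$ be covered, with span $J$, and let $\|g\|_{P,w}\le1$. By Taylor's formula there is a polynomial $\pi$ of degree less than $m$ such that, on $J$,

$$|g-\pi|^2\le|J|^{2m-1}\int_J(g^{(m)})^2\le1/|\nu| .$$

Thus $\int\pi^2d\nu\le4$. Let $\kappa$ be the sum of squares of an orthonormal basis for the polynomials of degree less than $m$ in $L^2(\nu)$. Then $\pi^2\le4\kappa$ on the support of $\nu$, and so $\Lambda\le8\kappa+2/|\nu|$ there. This gives $\int\Lambda\,d\nu\le8m+2$. Now use (2). $\square$

For a large integer $K$, define $\rho_0=\dots=\rho_{m-r}=1$, and $\rho_{k+1}^m=K\rho_k^{m+1}$ for $m-r\le k<m$. Put $L=\lceil\rho_m\rceil$. By induction,

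$$\rho_0\cdots\rho_{k-1}=\rho_k^mK^{m-r-k}\quad(m-r\le k\le m),\qquad K\rho_m=K^{(1+1/m)^r}. \tag{4}$$

Also $\rho_m/\rho_{m-1}\ge K^{1/m}$. The next proposition supplies the replacement for $t^m(1-t)^m$.

**PROPOSITION 2.** *Let $K$ be large. Cut a probability measure $\nu$ on $[0,1]$ into $L$ consecutive parts of mass $1/L$, called cells. There is a weight $w\le CL^{-2m}$ which covers at least half of the cells and satisfies*

$$\Big|\int_0^1w(t)\,t^l\,g^{(m)}(t)\,dt\Big|\le CL^{-m}K^{l-r}\|g\|_{\nu,w},\qquad 0\le l<r,\quad g\in H^m. \tag{5}$$

PROOF. Put $d_j=2^{2-j}/L$ and $a_j=d_j^{2m-1}/L$ for $j\ge0$, and $M_j=\lfloor L/(16j^2)\rfloor$ for $j\ge1$. Let $j_*$ be the least $j$ with $a_j\le L^{-2m}K^{-2r}$. Since $j_*=O(\log K)$, the ratios $M_j/\rho_{m-1}$ with $j\le j_*$ tend uniformly to infinity with $K$.

Start with the constant weight $a_{j_*}$, and call all cells active. We carry out stages $j=j_*,\dots,1$. At the start of stage $j$, the weight will be at least $a_j$ on the joint span of the active cells. Stage $j$ proceeds as follows.

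1. Remove the active cells of length at most $d_j$. They are covered.
2. If at most $2M_j$ active cells remain, discard them and stop.
3. Otherwise, apply Lemma 1 with $d=d_j$ to the first $M_j$ active cells and to the last $M_j$, normalizing their masses. This gives two nondecreasing functions $s_-$ and $s_+$ rising from 0 to 1. Add $a_{j-1}(s_--s_+)$ to the weight, and discard these $2M_j$ cells.

The added function is nonnegative and equals $a_{j-1}$ almost everywhere on the joint span of the remaining active cells. So the next stage can begin.

After stage 1, every active cell of length at most $d_0=4/L$ is covered. Fewer than $L/4$ cells are longer than this, and at most $2\sum M_j<L/4$ were discarded. Hence the final weight $w$ covers at least half of the cells. Clearly $w\le\sum_ja_j\le CL^{-2m}$.

It remains to prove (5). Write $\|g\|=\|g\|_{\nu,w}$. The initial constant contributes at most $a_{j_*}^{1/2}\|g\|\le L^{-m}K^{-r}\|g\|$. For either function $s_\pm$ of stage $j$, the quantities in Lemma 1 satisfy

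$$\theta\ge\frac{2^{-j}}{8j^2},\qquad\int|g|\,d\bar\nu\le32j^2\|g\|,\qquad\int_I|g^{(m)}|\le a_j^{-1/2}\|g\| .$$

The last inequality holds because $w\ge a_j$ on $I$. Since $a_{j-1}\le C2^{-j(2m-1)}L^{-2m}$, Lemma 1 and (4) give, for $m-r<k\le m$,

$$a_{j-1}\int|g|\,|s_\pm^{(k)}|\le Cj^{4m}L^{-m}\big(2^{-j}K^{-r}+2^{-j/2}K^{m-r-k}\big)\|g\| . \tag{6}$$

The function $s_--s_+$ vanishes outside $[0,1]$. We may therefore integrate $\int(s_--s_+)t^lg^{(m)}$ by parts $m$ times on the real line. Only derivatives $s_\pm^{(k)}$ with $k\ge m-l$ appear. By (6), stage $j$ contributes at most $Cj^{4m}2^{-j/2}L^{-m}K^{l-r}\|g\|$. Summing over $j$ proves (5). $\square$

**PROPOSITION 3.** *For all large $N$ and every measure $\nu$ on $[0,1]$, there is a bounded weight $w$ with the following properties. Apart from a remainder of mass at most $|\nu|/2$, the measure $\nu$ is a sum of at most $CN$ measures covered by $w$. Moreover, for $\|\mu\|_{H^{m+r}}\le1$ and $g\in H^m$,*

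$$\Big|\int w\,\mu^{(m)}g^{(m)}\Big|\le C|\nu|^{1/2}N^{-\beta}\|g\|_{\nu,w}.$$

PROOF. Take $K=\lfloor N^{(m/(m+1))^r}\rfloor$. By (4), $KL\asymp N$ and $(KL)^{-m}K^{-r}\asymp N^{-\beta}$.

Cut $\nu$ at the multiples of $1/K$ and at its $K$-quantiles. This gives at most $2K$ measures $\nu_B$ with nonoverlapping spans $B$, such that $|B|\le1/K$ and $|\nu_B|\le|\nu|/K$. If $|B|=0$, then $\nu_B$ is already covered.

Otherwise, map $[0,1]$ onto $B$ by $x=x_B+|B|t$. Let $\tilde\nu$ be the probability measure corresponding to $\nu_B$, and let $\tilde w$ be its weight from Proposition 2. Put $w_B(x)=|\nu_B||B|^{2m-1}\tilde w(t)$ on $B$ and $w_B=0$ elsewhere. This rescaling preserves covering. With $\tilde g(t)=g(x)$, we have $\|g\|^2_{\nu_B,w_B}=|\nu_B|\,\|\tilde g\|^2_{\tilde\nu,\tilde w}$ and

$$\int w_B\,\mu^{(m)}g^{(m)}=|\nu_B|\,|B|^m\int_0^1\tilde w(t)\,\mu^{(m)}(x_B+|B|t)\,\tilde g^{(m)}(t)\,dt .$$

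In the Taylor expansion of $\mu^{(m)}(x_B+|B|t)$, the coefficient of $t^l$ is $O(K^{-l})$ for $l<r$. The remainder is at most $K^{1/2-r}\|\mu^{(m+r)}\|_{L^2(B)}$. Apply (5) to the polynomial part, and the bound $\tilde w\le CL^{-2m}$ to the remainder. We obtain

$$\Big|\int w_B\,\mu^{(m)}g^{(m)}\Big|\le C|\nu|^{1/2}N^{-\beta}\big(K^{-1/2}+\|\mu^{(m+r)}\|_{L^2(B)}\big)\|g\|_{\nu_B,w_B}.$$

Take $w=\sum_Bw_B$ and use the Cauchy–Schwarz inequality. $\square$

To finish the upper bound, let $N=n^{1/(2\beta+1)}$. Apply Proposition 3 to $P$, then to the remainder, and so on. In round $i=0,1,\dots,\lceil\log_2n\rceil$, use $N/(i+1)^2$ in place of $N$. The measure treated in that round has mass at most $2^{-i}$.

Let $w$ be the sum of the resulting weights and the constant $N^{-2\beta}$. The last remainder has mass at most $1/n$, so Proposition 1 applies with

$$D\le CN\sum_i(i+1)^{-2},\qquad a\le CN^{-\beta}\sum_i2^{-i/2}(i+1)^{2\beta}.$$

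Therefore $R_r(X,w)\le C(N^{-2\beta}+N/n)\le Cn^{-2\beta/(2\beta+1)}$.

### The lower bound

We now choose the parameters afresh. Let $t$ be a large even integer, and put

$$K=t^{m^r},\qquad\delta_i=K^{-(1+1/m)^i}\quad(0\le i\le r),\qquad h=\delta_r,\qquad N=1/h,\qquad\lambda=h^{2m}.$$

Each ratio $\delta_i/\delta_{i+1}$ is an even integer, and

$$\delta_i\,\delta_{i+1}^{-m}=\delta_i^{-m},\qquad N^{-2\beta}=\lambda K^{-2r}. \tag{7}$$

The intervals in the following construction are open on the left and closed on the right. Divide $(0,1]$ into $K$ intervals of length $\delta_0$, which form generation 0. For $i<r$, call the left half of each interval of generation $i$ a *gap* of generation $i$. Divide its right half into intervals of length $\delta_{i+1}$, which form generation $i+1$. The intervals of generation $r$ are called *cores*.

Gaps and cores together are called *pieces*, and they partition $(0,1]$. For a piece $G$ of generation $i$, put $\delta_G=\delta_i$. Let $n_G$ be the number of design points in $G$, and let $\operatorname{ave}_G$ denote the average over them.

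Call a design *nested*, with constant $A$, if the design points in each piece are the points in that piece of some arithmetic progression, each taken once, and if

$$A^{-1}\le\frac n{N^{2\beta+1}}\le A,\qquad A^{-1}\le\frac{P(G)}{\lambda\delta_G^{1-2m}}\le A\quad\text{for every piece }G. \tag{8}$$

These conditions imply $n_G\ge A^{-2}NK^{2r}$.

Nested designs exist for all large $n$, with $A$ depending only on $m$ and $r$. Take the largest even $t$ with $2N^{2\beta+1}\le n$. Place $NK^{2r}\delta_G^{1-2m}$ points at the midpoints of equal subintervals of each piece $G$. There are $2^{-i}/\delta_i$ pieces of generation $i$, so this uses at most $2N^{2\beta+1}$ points. Put the remaining points at 0.

Only finitely many regression functions are needed. Let $F_j(x)=x^j$ for $0\le j\le m$. If $r<m$, add the function $F_{m+1}(x)=K^{-r}\Phi(Kx)$. Here $\Phi$ has period 1, equals $x^m(\frac12-x)^m$ on $[0,\frac12]$, and vanishes on $[\frac12,1]$. Let $\mu_j$ be the $m$-fold integral of $F_j$ from 0.

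The $\mu_j$ are bounded in $H^{m+r}$, uniformly in $t$. When $r=m$, they are polynomials of degree at most $2m$. The following proposition therefore completes the proof of the theorem. It allows a larger regression interval for use in Section 3.

**PROPOSITION 4.** *Let the regression problem be posed on a fixed compact interval containing $[0,1]$, and fix $A$. For all large $t$, every nested design with constant $A$ and every weight, at least one of the $\mu_j$ has $\operatorname{MSE}\ge cN^{-2\beta}$. The constant may depend on $A$ and on the interval.*

PROOF. Since $Q_{w+\epsilon}\to Q_w$ as $\epsilon\downarrow0$, it suffices to prove a uniform bound for weights bounded away from zero. Let $b_j$ be the bias for $\mu_j$, and put

$$u_j=w\,(F_j+b_j^{(m)}),\qquad b_*=\sum_j|b_j| .$$

Extend $u_j$ by zero outside the regression interval. Equation (3) says that

$$u_j^{(m)}=(-1)^{m+1}b_j\,P \tag{9}$$

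as distributions; compare Theorem 1 of Wang, Du and Shen (2013). Thus $u_j$ is a piecewise polynomial, however rough $w$ may be. We use right-continuous versions of $u_j$ and its derivatives.

Let $\eta>0$ be a small constant, to be chosen below. Until it is chosen, no constant depends on it. We may assume that $\int b_*^2\,dP\le\eta^2N^{-2\beta}$, since otherwise the squared bias gives the result. By (7), at least half of the intervals $I$ of generation 0 then satisfy

$$\int_Ib_*^2\,dP\le2\eta^2\lambda K^{-2r-1}.$$

Fix such an $I$, and put

$$U=\lambda+\max_j\sup_I|u_j|,\qquad\gamma_G=\delta_G^{-m}\operatorname{ave}_Gb_*+1/n_G .$$

By (8), every piece satisfies

$$\int_Gb_*\,dP\le C\lambda\delta_G^{1-m}\gamma_G \tag{10}$$

and $\int_Gb_*^2\,dP\ge c\lambda\delta_G(\delta_G^{-m}\operatorname{ave}_Gb_*)^2$. Also $\sum_{G\subset I}\delta_G\le2/K$, and $1/n_G\le\eta K^{-r}$ for large $t$. The Cauchy–Schwarz inequality now gives

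$$\sum_{G\subset I}\delta_G\gamma_G\le C\eta K^{-r-1}. \tag{11}$$

*Small bias forces $U\le2\lambda$.* Put $Z=\eta UK^{-r-1}$ and fix $j$. Let $V_i$ be the integral of $|u_j^{(m-r+i)}|$ over the intervals of generation $i$ in $I$. For $i=r$ this means the total variation of the measure (9). By (10) and (11), $V_r\le CZ\delta_r^{-m}$.

Let $H\subset I$ be an interval of generation $i<r$, with gap $G$. Lemma 3 gives

$$\sup_H|u_j^{(m-r+i)}|\le CU\gamma_G\delta_i^{-m}+\int_{H\setminus G}|u_j^{(m-r+i+1)}| .$$

Multiply by $\delta_i$ and sum over $H$. By (11), (7) and downward induction on $i$,

$$V_i\le\sum_H\delta_i\sup_H|u_j^{(m-r+i)}|\le CZ\delta_i^{-m}+\delta_iV_{i+1}\le CZ\delta_i^{-m}.$$

For $i=0$ this says that $\sup_I|u_j^{(m-r)}|\le C\eta UK^{m-r}$. On the gap of generation 0 in $I$, Lemma 3 and (11) also give $|u_j^{(k)}|\le C\eta UK^k$ for $k<m-r$. Since $|I|=1/K$, Taylor's formula yields $\sup_I|u_j|\le C\eta U$.

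Thus $U\le\lambda+C\eta U$. We choose $\eta$ so that $C\eta\le1/2$, and obtain $U\le2\lambda$.

*This bound forces a large variance.* The interval $I$ contains $2^{-r}N/K$ cores. By (11), at least half of them have $\gamma_G\le CK^{-r}$. Let $G$ be one of these, and let $J\subset G$ be any interval of length $h/(5m+5)$.

Apply Lemma 2 to a test function $\phi\ge0$ supported in the middle third of $J$, with $\int\phi\ge ch$. Since $F_0=1$ and $|u_0|\le2\lambda$,

$$2\lambda\int_J\frac1w\ge\int\tilde\phi\,\frac{u_0}w=\int\tilde\phi+\int\tilde\phi\,b_0^{(m)}\ge ch-Ch\gamma_G .$$

Hence $\int_J1/w\ge ch^{1-2m}$ for large $t$.

Divide $G$ into $m+1$ equal intervals. In the $l$th, take a test function $\phi_l\ge0$ which is supported in the middle third and is at least $c$ on the middle fifth. For large $t$, the functions $\tilde\phi_l$ have disjoint supports, and

$$z_l=\int\tilde\phi_l^2/w\ge ch^{1-2m}.$$

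Choose a unit vector $(\alpha_0,\dots,\alpha_m)$ such that $\sum_l\alpha_l\tilde\phi_l/(z_lw)$ is orthogonal to all polynomials of degree less than $m$. This sum is then the $m$th derivative of a function $v\in H^m$ supported in $G$, and

$$\int w\,(v^{(m)})^2=\sum_l\alpha_l^2/z_l\le Ch^{2m-1}.$$

On the other hand, Lemma 2 gives $|\alpha_l|=|\int\tilde\phi_lv^{(m)}|\le Ch^{1-m}\operatorname{ave}_G|v|$. Since $P(G)\ge ch$, it follows that $\int v^2dP\ge ch^{2m-1}$.

Letting $I$ and $G$ vary, we obtain at least $cN$ such functions with disjoint supports. They span a subspace of $L^2(P)$, of dimension at least $cN$, on which $Q_w(v)\le C\int v^2dP$. By the minimax principle, at least $cN$ of the $\chi_k$ are at most $C$. The variance in (2) is therefore at least $cN/n\ge cN^{-2\beta}$. $\square$

**REMARK 1.** The weight in the upper bound depends only on $m$, $r$ and the design. It is positive, bounded and piecewise polynomial of degree less than $m$, with knots at design points. The lower bound shows that no more irregular choice improves the worst-case rate.

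**REMARK 2.** The slow rate is a property of the estimator. Any design can be cut into at most $2N$ parts of mass and length at most $1/N$, and the constant weight $N^{-2m}$ covers them all. Proposition 1 then gives the familiar rate $n^{-2m/(2m+1)}$ on the unit ball of $H^m$. In particular, an ordinary spline of order $2m$ attains $n^{-4m/(4m+1)}$ on the unit ball of $H^{2m}$ for every design, including the nested ones.

**REMARK 3.** The theorem does not address weights chosen from the responses, unequal weights on the residuals in (1), or corrections applied after smoothing, such as those of Eubank and Speckman (1991).

### Technical lemmas

The first lemma builds a step whose successive derivatives are concentrated on successively finer groups of cells.

**LEMMA 1.** *Let $1=\rho_0\le\rho_1\le\dots\le\rho_m$ and $M\ge C_0\rho_{m-1}$, where $C_0=C_0(m)$ is large enough. Let $\bar\nu$ be a probability measure with span $I\subset[0,1]$, consisting of $M$ consecutive cells of mass $1/M$ and length at least $d>0$. Put $\theta=Md\le1$. There is a nondecreasing function $s$, equal to 0 to the left of $I$ and to 1 to the right of $I$, such that $s^{(m)}$ is a finite measure on the support of $\bar\nu$ and*

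$$\int|g|\,|s^{(k)}|\le C\theta^{1-m}\rho_0\cdots\rho_{k-1}\Big(\theta^{1-m}\int|g|\,d\bar\nu+\rho_k^{-m}\int_I|g^{(m)}|\Big)$$

*for $1\le k\le m$ and $g\in H^m$.*

PROOF. We select runs of consecutive cells at levels $0,\dots,m-1$. The single run of level 0 consists of all $M^{(0)}=M$ cells. For $1\le k<m$, put

$$q_k=\lceil\rho_k/\rho_{k-1}\rceil,\qquad M^{(k)}=\lfloor M^{(k-1)}/(6q_k)\rfloor .$$

In each run of level $k-1$, form $2q_k$ consecutive groups of $3M^{(k)}$ cells. Keep the $q_k$ groups with the shortest spans, and call them groups of level $k$. The first third $G^-$ and the last third $G^+$ of the cells in each kept group $G$ are the runs of level $k$.

By induction, a group of level $k$ has length at most $1/\rho_k$. If $C_0$ is large, then $M^{(k)}\ge cM/\rho_k$ and $M^{(k)}\ge m$.

For a run $E$ of level $m-1$, let $s_E$ be the distribution function of the normalized sum of its cells. For a run $E$ of level $k-1<m-1$, define the distribution function $s_E$ by

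$$s_E'=\frac1{q_k}\sum_G\frac{s_{G^-}-s_{G^+}}{z_G},\qquad z_G=\int(s_{G^-}-s_{G^+}),$$

where the sum is over its kept groups. The difference $s_{G^-}-s_{G^+}$ is nonnegative, vanishes outside the span of $G$, and equals 1 almost everywhere on the span of the middle third of the cells. Hence $z_G\ge M^{(k)}d\ge c\theta/\rho_k$, and so $1/(q_kz_G)\le C\rho_{k-1}/\theta$.

Let $s$ be the function belonging to the run of level 0. Repeated differentiation gives, for $1\le k\le m$,

$$s^{(k-1)}=\sum_{E\text{ of level }k-1}c_Es_E,\qquad|c_E|\le C\theta^{1-k}\rho_0\cdots\rho_{k-2}.$$

For $k=m$ this yields $|s^{(m)}|\le C\theta^{1-m}\rho_0\cdots\rho_{m-1}\,\bar\nu$, which suffices. For $k<m$ it yields

$$\int|g|\,|s^{(k)}|\le C\theta^{1-k}\rho_0\cdots\rho_{k-1}\,\rho_k^{-1}\sum_{G\text{ of level }k}\sup_G|g|, \tag{12}$$

where a group is identified with its span.

Let $\bar\nu_G$ be the sum of the cells in $G$. Split these cells into $2m-1$ consecutive parts, each containing at least $M^{(k)}/(2m)$ cells. In each of the $m$ odd-numbered parts, choose a point where $|g|\le C\rho_k\int|g|\,d\bar\nu_G$. The even-numbered parts keep these points at least $c\theta/\rho_k$ apart.

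Let $\pi$ be the polynomial of degree less than $m$ that interpolates $g$ at the chosen points. The Lagrange basis polynomials are bounded by $C\theta^{1-m}$ on $G$. By Rolle's theorem, each derivative of $g-\pi$ of order less than $m$ has a zero in $G$. Consequently,

$$\sup_G|g|\le C\theta^{1-m}\rho_k\int|g|\,d\bar\nu_G+\rho_k^{1-m}\int_G|g^{(m)}| .$$

Substituting this in (12) proves the lemma. $\square$

The second lemma is a standard property of Schoenberg's spline approximation [see de Boor (2001)]. It lets us test a derivative using only values at design points.

**LEMMA 2.** *Let $G$ be an interval with $\delta/2\le|G|\le\delta$. Suppose that its $n_G\ge2$ design points are the points in $G$ of a progression with spacing $\Delta$. Call a smooth function $\phi$ a test function if $|\phi^{(k)}|\le\delta^{-k}$ for $0\le k\le m$ and its support is more than $m\Delta$ from the complement of $G$.*

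*For each test function there is a function $\tilde\phi$, supported within $m\Delta$ of the support of $\phi$ and nonnegative if $\phi$ is, such that $|\tilde\phi|\le1$, $|\tilde\phi-\phi|\le C/n_G$ and*

$$\Big|\int\tilde\phi\,v^{(m)}\Big|\le C\delta^{1-m}\operatorname{ave}_G|v|,\qquad v\in H^m .$$

PROOF. Let $\mathcal N$ be the $m$-fold convolution of the indicator of $[0,1)$. Put

$$\tilde\phi(x)=\sum_z\phi(z)\,\mathcal N((x-z)/\Delta),$$

where $z$ runs over the progression. The integer translates of $\mathcal N$ form a nonnegative partition of unity, and $\Delta\asymp\delta/n_G$. This gives every assertion except the last.

The integral of $\mathcal N((x-z)/\Delta)v^{(m)}(x)$ equals $\Delta^{1-m}$ times the $m$th forward difference of $v$ at $z$. Sum by parts, and note that the $m$th differences of $\phi$ are at most $(\Delta/\delta)^m$. The integral in the lemma is then bounded by $\Delta\delta^{-m}\sum_{x_i\in G}|v(x_i)|$. $\square$

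In the last lemma we eliminate the unknown weight by cross-multiplying two solutions. A similar cancellation is used in homogenization theory [Murat and Tartar (1997)].

**LEMMA 3.** *In the notation of the proof of Proposition 4, let $G\subset I$ be a gap and let $t$ be large. For all $j$ and $0\le k<m$,*

$$\sup_G|u_j^{(k)}|\le\begin{cases}CU\gamma_G\,\delta_G^{-m}&\text{if $G$ has generation at least 1},\\ CU\gamma_G\,K^{r+k}&\text{if $G$ has generation 0}.\end{cases}$$

PROOF. Write $\delta=\delta_G$ and $\gamma=\gamma_G$. On $G$, each $F_j$ is a polynomial of degree at most $2m$, and $|F_j|\le1$. We use Markov's inequality in the form $\sup_G|T'|\le C\delta^{-1}\sup_G|T|$, valid for polynomials $T$ of bounded degree.

Let $T_j$ be the polynomial of degree less than $m$ that agrees with $u_j$ just to the right of the left endpoint of $G$. By (9) and (10), there is a constant $C_1$ such that, with $e=C_1\lambda\gamma$,

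$$\sup_G|(u_j-T_j)^{(k)}|\le e\,\delta^{-k},\qquad0\le k<m. \tag{13}$$

We first show that, for every $j$,

$$\sup_G|F_jT_0-T_j|\le CU\gamma. \tag{14}$$

Let $V=\max_j\sup_G|T_j|$, so that $V\le U+e$. If $\gamma\ge1$ or $V\le4e$, then $V\le CU\gamma$, and (14) follows. Assume therefore that $\gamma<1$ and $V>4e$. Then $V\le2U$, and $|u_j|\le2V$ on $G$ for all $j$.

By Markov's inequality and (13), there are an index $l$ and an interval $J\subset G$ of length $c\delta$ on which $u_l$ has constant sign and $|u_l|\ge V/4$. Let $J'$ be the middle third of $J$. Take a test function $\phi\ge0$ which is supported in the middle two-thirds of $J$ and is at least $c$ on $J'$. Integrate the identity $u_l/w=F_l+b_l^{(m)}$ against $\tilde\phi$. Since $n_G$ is large, Lemma 2 gives

$$V\int_{J'}\frac1w\le C\delta. \tag{15}$$

It follows that $\int_{J'}|b_j^{(m)}|\le\int_{J'}(2V/w+1)\le C\delta$ for every $j$.

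Let $J''$ be the middle third of $J'$. For any test function $\phi$ supported in $J''$, we now have

$$\Big|\int\phi\,b_j^{(m)}\Big|\le\Big|\int\tilde\phi\,b_j^{(m)}\Big|+\frac C{n_G}\int_{J'}|b_j^{(m)}|\le C\delta\gamma. \tag{16}$$

Fix $j$ and put $D=F_jT_0-T_j$. Since $F_0=1$,

$$D=\frac{u_jT_0-u_0T_j}{w}-T_0\,b_j^{(m)}+T_j\,b_0^{(m)}. \tag{17}$$

By (13), the numerator of the first term is at most $2eV$ in absolute value.

Suppose that $D\ne0$ on $G$, and take $\phi=c\psi D/\sup_G|D|$. Here $\psi$ is a fixed nonnegative smooth bump, rescaled to $J''$. By Markov's inequality, $c$ can be chosen so that $\phi$, $\phi T_0/V$ and $\phi T_j/V$ are all test functions. Since $D$ has degree less than $3m$ and $|J''|\ge c\delta$, equivalence of norms on polynomials gives $\int\phi D\ge c\delta\sup_G|D|$. On the other hand, (15)–(17) give

$$\int\phi D\le C\delta(e+V\gamma)\le C\delta U\gamma .$$

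This proves (14).

Next, fix $x_0\in G$ and $k<m$. The polynomial $(x-x_0)^{m-k}$ is a combination of $F_0,\dots,F_m$ with bounded coefficients. By (14), its product with $T_0$ is within $CU\gamma$, on $G$, of a polynomial of degree less than $m$. Differentiating $m$ times at $x_0$ and using Markov's inequality gives

$$|T_0^{(k)}(x_0)|\le CU\gamma\,\delta^{-m}.$$

Suppose that $r=m$, or that $G$ has generation at least 1. Then the derivatives of all the $F_j$ are bounded by a constant on $G$, because $F_{m+1}$ is either absent or zero there. By (14) and (13), the last bound extends to every $T_j^{(k)}$ and every $u_j^{(k)}$. This proves the lemma in these cases, since for $r=m$ and generation 0 we have $\delta^{-m}\le K^{r+k}$.

Finally, let $r<m$ and let $G$ have generation 0. On $[0,\frac12]$, the function $\Phi$ is a polynomial of degree $2m$. Thus the distance from $\Phi T$ to the polynomials of degree less than $m$ is a norm on the polynomials $T$ of degree less than $m$. After rescaling, (14) with $j=m+1$ gives $\sup_G|T_0|\le CU\gamma K^r$. By (14) again, the same bound holds for every $T_j$. Markov's inequality and (13) complete the proof. $\square$

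## 3. Examples

**EXAMPLE 1 (Cubic splines).** Take $m=r=2$. The nested design has $n\asymp t^{61}$ points. It has long gaps of length $t^{-4}/2$, short gaps of length $t^{-6}/2$ and cores of length $t^{-9}$. The densities of design points in these three kinds of piece are proportional to $t^{-20}$, $t^{-12}$ and 1. For every weight, one of $x^2$, $x^3$ and $x^4$ is estimated with mean squared error at least $ct^{-52}$. These sample sizes are very large, and the example is meant only to identify the rate.

In the other direction, every design admits a weight with rate $n^{-52/61}$ on the unit ball of $H^4$. This is faster than the rate $n^{-5/6}$ found by Rice and Rosenblatt (1983) for the integrated error of the ordinary cubic spline with equally spaced data and no boundary conditions.

The following table gives the exponent of $1/n$ for the unit ball of $H^{2m}$.

| $m$ | Constant weight, worst design | Best weight, worst design | Stone's rate |
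|---|---|---|---|
| 1 | 2/3 | 3/4 | 4/5 |
| 2 | 4/5 | 52/61 | 8/9 |
| 3 | 6/7 | 273/305 | 12/13 |
| 4 | 8/9 | 7048/7673 | 16/17 |

**EXAMPLE 2 (A fixed design density).** *Let $1\le r\le m$, and let $\eta_n>0$ tend to zero. There is a bounded density $p$, positive on $(0,1]$, whose quantile designs $X_n$, defined by $\int_0^{x_i}p=(2i-1)/(2n)$, satisfy*

$$\inf_wR_r(X_n,w)\ge\eta_n\,n^{-2\beta/(2\beta+1)}$$

*for infinitely many $n$.*

To construct $p$, consider the function equal to $(h/\delta_G)^{2m}$ on each piece $G$. For $k\ge1$, copy it onto $(2^{-k},2^{1-k}]$ by an affine change of variable, using the parameter $t=t_k$. The resulting function $p_0$ satisfies $0<p_0\le1$, and it equals 1 on a set of measure $2^{-r}$. Hence $p=p_0/\int p_0$ is bounded by $2^r$.

Let $n_k$ be the integer $N^{2\beta+1}$ belonging to $t_k$, and rescale the $k$th interval to $(0,1]$. If $t_k$ is large, the design $X_{n_k}$ becomes nested, with a constant $A$ that depends on $k$ but not on the sequence $t_1,t_2,\dots$. Proposition 4 gives the lower bound $c_kn_k^{-2\beta/(2\beta+1)}$, where $c_k$ is also independent of that sequence. It remains to choose the $t_k$ increasing so quickly that $\eta_{n_k}\le c_k$.

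Because $p$ is bounded, comparison of Rayleigh quotients shows that the eigenvalues in Remark 3 of Oehlert (1992) are at least a constant times those for the uniform design. For the criterion used here, eigenvalue growth alone is therefore not enough to carry his rate over to nonuniform designs.

**EXAMPLE 3 (Constant weights).** *There are designs on which every constant weight gives $\operatorname{MSE}\ge cn^{-2m/(2m+1)}$ for $\mu(x)=x^m/m!$.*

Put $k=\lceil n^{1/(2m+1)}\rceil$ equally spaced points in $G=(0,\frac12]$, and space the others equally in $(\frac12,1]$. Let $w\equiv\lambda$.

If $\lambda\ge k/n$, integrating (9) from the left gives $|1+b^{(m)}|\le\operatorname{ave}_G|b|$ on $G$. Testing with Lemma 2 then gives $\operatorname{ave}_G|b|\ge c$. The squared bias is therefore at least $ck/n$.

If $\lambda<k/n$, take $k$ disjoint smooth bumps of width $1/(2k)$ in $(\frac12,1]$. On the space they span, $Q_w(v)\le C\lambda k^{2m}\int v^2dP\le C\int v^2dP$. By (2), the variance is at least $ck/n$.

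Thus the whole improvement from $m$ to $\beta$ in the theorem comes from varying the weight.
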